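\documentclass[a4paper,oneside,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\te}{\tilde\varepsilon}
\newcommand{\sqnorm}[1]{\Vert #1\Vert_2^2}
\newcommand{\dev}[1]{\bigl\Vert #1\bigr\Vert_{\star}}
\DeclareMathOperator{\psure}{PSURE}
\DeclareMathOperator{\sure}{SURE}
\DeclareMathOperator{\mspe}{MSPE}
\DeclareMathOperator{\msee}{MSEE}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\EDP}{EDP}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{tr}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Uniform Bounds for Risk Estimators in Ill-Posed Problems --\\
A Short Proof by Reflection}
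\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lucka, Proksch, Brune, Bissantz, Burger, Dette and W\"ubbeling bounded the
error of two unbiased risk estimators for Tikhonov regularization, PSURE and
SURE, uniformly in the regularization parameter. We give one short proof of
all these bounds. It rests on the observation that the random variable
$|\cdots||\zeta_1|+\zeta_2|\cdots+\zeta_m|$ dominates every sum
$\sum w_i\zeta_i$ with nondecreasing weights in $[0,1]$ and, for independent
centered $\zeta_i$, has exactly the second moment of $\sum\zeta_i$. The
inequalities of Kolmogorov, Doob and Sudakov--Fernique are not needed, nor is
a reduction to maxima of partial sums. The resulting estimate holds for every
matrix in every finite dimension, and it determines the root mean square of
the uniform error up to a factor of four.
\end{abstract}

\section{Introduction}\label{sec:Intro}

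A common way to select a regularization parameter is to minimize Stein's
unbiased estimate of the risk \cite{Stein}. The selected parameter depends on
the data, so unbiasedness at each fixed parameter does not justify this rule,
and one asks for an error bound that is uniform in the parameter. Such
questions have been studied for ordered linear smoothers
\cite{Li,Kneip,BellecYang}, for filter methods in inverse problems
\cite{LiWerner} and for shrinkage in hierarchical models \cite{XKB,KouYang,MFS}.
For Tikhonov regularization, Lucka et al.\ \cite{Lucka} showed that the uniform
error of the estimator in the data space (PSURE) is at most of order $\sqrt m$
in dimension $m$, whereas the bound for the estimator in the space of the
unknown (SURE) carries the squared condition number as an additional factor.
These uniform estimates are the main theoretical result of their paper. They
are stated there as Theorems~1 and~2 (PSURE), Theorem~4 (discrepancy principle)
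and Theorems~5 and~6 (SURE).

Our first aim is to simplify their proof. The argument in \cite{Lucka} reduces
sums with monotone weights to maxima of partial sums by a lemma of Li
\cite[Lemma~7.2]{Li}, and then applies the maximal inequalities of Kolmogorov
and Doob. For their Theorem~1 the error is split into three terms, one of which
is split again according to the size of the parameter and treated by the
Sudakov--Fernique inequality. The shortest earlier route known to us is the
method of Xie, Kou and Brown \cite{XKB}. Carried over to this setting, it
already avoids the Gaussian comparison, but it still needs both the reduction
to partial sums and Doob's $L^2$ inequality. We replace these two steps by one
explicit majorant, the reflected walk
\[
 M_0=0,\qquad M_k=|M_{k-1}+\zeta_k|.
\]
A telescoping sum shows that it is a majorant, and its second moment is found
by expanding a square. No maximum of partial sums, stopping time or tail
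integral occurs, and no result from the works cited here is used in the proofs.

The device has classical sources. With the positive part in place of the
absolute value, it is Lindley's recursion for waiting times \cite{Lindley},
which Kingman \cite{Kingman} squared to obtain moment bounds. Related recursions
appear in Garsia's proof of the maximal ergodic theorem \cite{Garsia} and in
the second moment inequality of Newman and Wright \cite{NW} for maxima of
partial sums. In particular, we do not claim the inequality of
Lemma~\ref{lem:reflect} as new, since it also follows from \cite{NW} together
with Li's lemma. Our contribution is to let the reflected walk act directly on
the weighted sums, and to reduce each estimate of \cite{Lucka} to a single
application of this bound.

Our second aim is to treat all five theorems at once. As in Vaiter et al.\
\cite{Vaiter}, we view PSURE and SURE as one estimator in two different norms.
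One computation then covers both, with explicit constants and matching lower
bounds.

\paragraph{Formal Introduction}
Let $A\in\R^{m\times n}$, $x^*\in\R^n$ and $\sigma>0$. The data and the
Tikhonov reconstruction are
\[
 y=Ax^*+\varepsilon,\quad\varepsilon\sim\mathcal N(0,\sigma^2I_m),\qquad
 \hat x_\alpha=T_\alpha y,\quad T_\alpha=(A^*A+\alpha I)^{-1}A^*.
\]
We include the limits $T_0=A^+$ (the pseudoinverse) and $T_\infty=0$. Every
function of $\alpha$ below is then continuous on $[0,\infty]$, so its supremum
is measurable and is the same over $[0,\infty)$ as over $[0,\infty]$. With
$\Pi=A^+A$, the prediction risk and the estimation risk are
\[
 \mspe(\alpha)=\Exp\sqnorm{A(x^*-\hat x_\alpha)},\qquad
 \msee(\alpha)=\Exp\sqnorm{\Pi(x^*-\hat x_\alpha)}.
\]
They are estimated by
\begin{align*}
 \psure(\alpha)&=\sqnorm{y-A\hat x_\alpha}-m\sigma^2
   +2\sigma^2\trace(AT_\alpha),\\
 \sure(\alpha)&=\sqnorm{A^+y-\hat x_\alpha}-\sigma^2\trace\bigl((AA^*)^+\bigr)
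   +2\sigma^2\trace\bigl((AA^*)^+AT_\alpha\bigr).
\end{align*}
The discrepancy principle looks for a zero of
$\DP(\alpha)=\sqnorm{y-A\hat x_\alpha}-m\sigma^2$, whose mean is denoted by
$\EDP(\alpha)$.

Section~\ref{sec:Setup} brings the two estimators into a common form.
Section~\ref{sec:Theory} states the general estimate and the theorems of
\cite{Lucka} that it contains, and Section~\ref{sec:Conclusion} comments on the
scope of the argument. The proofs are collected in Appendix~\ref{sec:Proofs}.

\section{Risk Estimators for Tikhonov Regularization}\label{sec:Setup}

\subsection{Singular System and a Common Representation}

Write $A=\sum_{i=1}^r\gamma_iu_iv_i^*$ with $\gamma_1\ge\dots\ge\gamma_r>0$
and orthonormal bases $(u_i)$ of $\R^m$ and $(v_i)$ of $\R^n$. Let $y_i$,
$\mu_i$ and $\te_i$ be the coordinates of $y$, $Ax^*$ and $\varepsilon$ in the
basis $(u_i)$, and put $x_i^*=\langle v_i,x^*\rangle$. Then $y_i=\mu_i+\te_i$
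with independent $\te_i\sim\mathcal N(0,\sigma^2)$, and $\mu_i=\gamma_ix_i^*$
for $i\le r$.

We have $AT_\alpha u_i=(1-w_i)u_i$, where $w_i=\alpha/(\gamma_i^2+\alpha)$ for
$i\le r$ and $w_i=1$ for $i>r$. For every $\alpha\in[0,\infty]$ these weights
satisfy
\begin{equation}\label{eq:mono}
 0\le w_1\le\dots\le w_m\le1,
\end{equation}
and at $\alpha=\infty$ they all equal $1$. The vectors $y-A\hat x_\alpha$ and
$A(x^*-\hat x_\alpha)$ have coordinates $w_iy_i$ and $w_iy_i-\te_i$. The matrix
$A^+$ maps them to $A^+y-\hat x_\alpha$ and $\Pi(x^*-\hat x_\alpha)$, and
$\sqnorm{A^+z}=\sum_{i\le r}\gamma_i^{-2}\langle u_i,z\rangle^2$. Thus in both
spaces the estimator, the loss and the risk take the form
\begin{equation}\label{eq:SL}
 S=\sum_{i=1}^m\lambda_i\bigl(w_i^2y_i^2+\sigma^2(1-2w_i)\bigr),\qquad
 L=\sum_{i=1}^m\lambda_i(w_iy_i-\te_i)^2,\qquad R=\Exp L,
\end{equation}
with coefficients $\lambda_i$ that do not depend on $\alpha$:
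\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
$\lambda_i$ & $S$ & $L$ & $R$\\
\hline
$1$ & $\psure$ & $\sqnorm{A(x^*-\hat x_\alpha)}$ & $\mspe$\\
$\gamma_i^{-2}$ for $i\le r$, otherwise $0$ & $\sure$ &
$\sqnorm{\Pi(x^*-\hat x_\alpha)}$ & $\msee$\\
\hline
\end{tabular}
\end{center}

\subsection{An Example}

The following example, which is not used in the proofs, shows where the
difficulty lies. Take $A=\diag(1,\rho,\dots,\rho^{m-1})$ with $0<\rho<1$,
$x^*=0$ and $\lambda_i=1$. Then \eqref{eq:SL} gives
$S-L=\sum_i(2w_i-1)(\te_i^2-\sigma^2)$. At $\alpha=\rho^{2j-3}$ the weight
$w_i=(1+\rho^{2(i-j)+1})^{-1}$ tends, as $\rho\to0$, to $1$ for $i\ge j$ and to
$0$ for $i<j$. A bound that is uniform in $\alpha$ and in the spectrum must
therefore control all the sums $\sum_{i\ge j}(\te_i^2-\sigma^2)$ simultaneously.
In our proof this work is done by Lemma~\ref{lem:reflect}.

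\section{Uniform Properties of the Risk Estimators}\label{sec:Theory}

We measure a random function $F$ of the regularization parameter by the norm
\[
 \dev{F}=\Bigl(\Exp\sup_{\alpha\ge0}|F(\alpha)|^2\Bigr)^{1/2}.
\]
By Markov's inequality, $\dev{F_m}=O(a_m)$ implies
$\sup_\alpha|F_m(\alpha)|=O_{\Prob}(a_m)$, that is, the sequence
$\sup_\alpha|F_m(\alpha)|/a_m$ is bounded in probability. A bound in this norm
thus gives both kinds of statement made in \cite{Lucka}, in mean square and in
probability. We write $a_m\asymp b_m$ if $a_m=O(b_m)$ and $b_m=O(a_m)$.

\subsection{A General Estimate}

\begin{Lemma}\label{lem:reflect}
Let $\zeta_1,\dots,\zeta_m$ be independent, centered and square integrable.
Then
\[
 \Exp\sup_{0\le w_1\le\dots\le w_m\le1}\Bigl(\sum_{i=1}^mw_i\zeta_i\Bigr)^2
 \le2\sum_{i=1}^m\Exp\zeta_i^2.
\]
\end{Lemma}

Each of the following two upper bounds takes one application of the lemma.

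\begin{Theorem}\label{thm:main}
Let $A\in\R^{m\times n}$, $x^*\in\R^n$ and $\lambda_1,\dots,\lambda_m\ge0$ be
arbitrary, and put
\[
 s=\Bigl(\sum_{i=1}^m\lambda_i^2\,(4\sigma^2\mu_i^2+2\sigma^4)\Bigr)^{1/2}.
\]
Then the functions in \eqref{eq:SL} satisfy
\[
 s\le\dev{S-L}\le4s\qquad\text{and}\qquad s\le\dev{S-R}\le\sqrt2\,s.
\]
\end{Theorem}

As usual, a uniform bound allows one to compare the selected parameter with the
best one.

\begin{Corollary}\label{cor:oracle}
If $\hat\alpha$ is a measurable minimizer of $S$, then for every $\delta>0$
\[
 \Prob\Bigl(L(\hat\alpha)\ge\inf_\alpha L(\alpha)+\delta\Bigr)
 \le\frac{64s^2}{\delta^2}.
\]
\end{Corollary}

The theorems of \cite{Lucka} now follow by evaluating $s$. They concern a
sequence of problems in which $A$ and $x^*$ depend on $m\to\infty$, under the
following normalization.

\begin{Assumption}\label{ass}
The noise level $\sigma$ is fixed, $m=n$, and $\gamma_1=1$.
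\end{Assumption}

\subsection{PSURE-Risk}

Let $\mathcal L(\alpha)=\frac1m\sqnorm{A(x^*-\hat x_\alpha)}$. The upper bounds
in the next statement contain Theorems~1 and~2 of \cite{Lucka}. The matrix $A$
may be singular.

\begin{Theorem}\label{thm:psure}
Under Assumption~\ref{ass}, if $\sqnorm{x^*}=O(m)$, then
\[
 \dev{\tfrac1m\psure-\mathcal L}\asymp\frac1{\sqrt m}\qquad\text{and}\qquad
 \dev{\tfrac1m(\psure-\mspe)}\asymp\frac1{\sqrt m}.
\]
\end{Theorem}

Corollary~\ref{cor:oracle} with $\delta=m\delta_m$ then shows that a minimizer
of PSURE satisfies
$\Prob(\mathcal L(\hat\alpha)\ge\inf\mathcal L+\delta_m)\to0$ whenever
$\sqrt m\,\delta_m\to\infty$. This contains Corollary~1 of \cite{Lucka}.

\subsection{Discrepancy Principle}

The functions $\DP$ and $\psure$ differ by a deterministic term, so that
$\DP-\EDP=\psure-\mspe$, as noted in \cite{Lucka}. Their Theorem~4 is therefore
part of Theorem~\ref{thm:psure}.

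\begin{Theorem}\label{thm:dp}
Under the hypotheses of Theorem~\ref{thm:psure},
$\dev{\frac1m(\DP-\EDP)}\asymp1/\sqrt m$.
\end{Theorem}

\subsection{SURE-Risk}

For invertible $A$ we use the normalizations of \cite{Lucka},
\[
 c_m=\Bigl(\sum_{i=1}^m\gamma_i^{-2}\Bigr)^{-1},\qquad
 d_m=c_m\Bigl(\sum_{i=1}^m\gamma_i^{-4}\Bigr)^{1/2},\qquad
 \tilde{\mathcal L}(\alpha)=c_m\sqnorm{x^*-\hat x_\alpha},
\]
and write $\cond(A)=\gamma_1/\gamma_m$. Parts (a) and (b) below contain their
Theorems~5 and~6, respectively.

\begin{Theorem}\label{thm:sure}
Suppose that Assumption~\ref{ass} holds and that $A$ is invertible for every
$m$.
\begin{enumerate}
\item[(a)] If $\max_i|x_i^*|=O(1)$, then
 $\dev{c_m\sure-\tilde{\mathcal L}}\asymp d_m$.
\item[(b)] If $\sqnorm{x^*}=O(m)$, then
 \[
  \frac{\dev{\sure-\msee}}{m\cond(A)^2}=O\Bigl(\frac1{\sqrt m}\Bigr).
 \]
\end{enumerate}
\end{Theorem}

In case (a), Corollary~\ref{cor:oracle} with $\delta=\delta_m/c_m$ shows that a
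minimizer of SURE satisfies
$\Prob(\tilde{\mathcal L}(\hat\alpha)\ge\inf\tilde{\mathcal L}+\delta_m)\to0$
whenever $\delta_m/d_m\to\infty$. This contains Corollary~2 of \cite{Lucka}.

\begin{Remark}
The condition number cannot be removed from (b). Keeping only the term $i=m$ in
the definition of $s$, we obtain from Theorem~\ref{thm:main} that
$\dev{\sure-\msee}\ge\sqrt2\,\sigma^2\cond(A)^2$ for every $x^*$. This concerns
the uniform error only and says nothing about the location of the minimizer.
\end{Remark}

\section{Conclusion}\label{sec:Conclusion}

The uniform estimates of \cite{Lucka} follow from two algebraic identities and
the second moment of a reflected walk. Apart from the representation
\eqref{eq:SL}, the upper bounds use only the ordering \eqref{eq:mono}. They
therefore hold, with the same constants, simultaneously for all spectral filters
with this property, including spectral cut-off and iterated Tikhonov
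regularization. We have not revisited the compactness argument for the
minimizers in \cite[Theorem~3]{Lucka}, which is an application of the uniform
estimates, or the $\ell_1$ penalty, which is studied there only numerically.

\appendix

\section{Proofs}\label{sec:Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Put $M_0=0$ and $M_k=|M_{k-1}+\zeta_k|$. Since $\zeta_k$ is centered and
independent of $M_{k-1}$, we have $\Exp M_k^2=\Exp M_{k-1}^2+\Exp\zeta_k^2$.
Hence $\Exp M_m^2=\sum_k\Exp\zeta_k^2$. If $0=w_0\le w_1\le\dots\le w_m\le1$,
then, because $M_{k-1}\ge0$,
\[
 w_k\zeta_k\le w_k(M_k-M_{k-1})\le w_kM_k-w_{k-1}M_{k-1}.
\]
Summing over $k$ gives $\sum_kw_k\zeta_k\le w_mM_m\le M_m$. If $M_m'$ is built
in the same way from the variables $-\zeta_k$, it follows that
$(\sum_kw_k\zeta_k)^2\le M_m^2+(M_m')^2$. The right-hand side does not depend on
the weights and has expectation $2\sum_k\Exp\zeta_k^2$.
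\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
 \eta_i=\lambda_i(\te_i^2-\sigma^2),\qquad
 \xi_i=\lambda_i(y_i^2-\Exp y_i^2)=2\lambda_i\mu_i\te_i+\eta_i.
\]
The pairs $(\xi_i,\eta_i)$ are independent and centered. From $\Exp\te_i^3=0$
and $\Exp\te_i^4=3\sigma^4$ we get
\[
 \Exp\eta_i^2=2\lambda_i^2\sigma^4
 \le\lambda_i^2(4\sigma^2\mu_i^2+2\sigma^4)=\Exp\xi_i^2.
\]
Thus $\sum\Exp\xi_i^2=s^2$, $\sum\Exp\eta_i^2\le s^2$ and
$\sum\Exp(\xi_i+\eta_i)^2\le4s^2$. Expanding the square in \eqref{eq:SL} yields
\begin{equation}\label{eq:SminusL}
 S-L=\sum_{i=1}^m\lambda_i\bigl(2w_i(y_i\te_i-\sigma^2)-(\te_i^2-\sigma^2)\bigr)
    =\sum_{i=1}^mw_i(\xi_i+\eta_i)-\sum_{i=1}^m\eta_i.
\end{equation}
In particular $\Exp S=\Exp L=R$, and so
\begin{equation}\label{eq:SminusR}
 S-R=S-\Exp S=\sum_{i=1}^mw_i^2\xi_i.
\end{equation}
Both $(w_i)$ and $(w_i^2)$ satisfy \eqref{eq:mono}. By Lemma~\ref{lem:reflect}
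and the triangle inequality,
\[
 \dev{S-L}\le\sqrt8\,s+s\le4s,\qquad\dev{S-R}\le\sqrt2\,s.
\]
For the lower bounds take $\alpha=\infty$. Then \eqref{eq:SminusL} and
\eqref{eq:SminusR} both equal $\sum\xi_i$, whose second moment is $s^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Since $S(\hat\alpha)\le S(\alpha)$ for all $\alpha$, we have
$L(\hat\alpha)-\inf L\le2\sup|S-L|$. The second moment of the right-hand side is
at most $64s^2$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:psure} and~\ref{thm:dp}]
For $\lambda_i=1$ we have $s^2=4\sigma^2\sqnorm{Ax^*}+2m\sigma^4\asymp m$,
because $\sqnorm{Ax^*}\le\sqnorm{x^*}=O(m)$. Divide the bounds of
Theorem~\ref{thm:main} by $m$, and recall that $\DP-\EDP=S-\Exp S=S-R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sure}]
For $\lambda_i=\gamma_i^{-2}$ we have
$s^2=\sum_i\gamma_i^{-4}(4\sigma^2\mu_i^2+2\sigma^4)$, where
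$|\mu_i|\le|x_i^*|$. In case (a) the bracket lies between two positive
constants, so $c_ms\asymp d_m$. In case (b) we use $\gamma_i^{-1}\le\cond(A)$ to
get
\[
 s^2\le\cond(A)^4\bigl(4\sigma^2\sqnorm{x^*}+2m\sigma^4\bigr)
 =O\bigl(m\cond(A)^4\bigr).
\]
Both claims follow from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
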